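# Peer Averages Unravel: Limits of WOMAC in Symmetric Equilibria of Large Competitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction competitions suffer from noisy outcomes. The WOMAC mechanism responds by scoring each expert against an aggregate of her peers, preferably the average of the most accurate ones. Its incentives have been left open. We analyze this averaging design for binary tasks, ex ante identical experts, a proper common prior, and conditionally independent full-support signals that satisfy a moment condition. When many peers are averaged and there are enough tasks, *every* symmetric Bayes-Nash equilibrium unravels: with high probability, neither the winner's report nor any weighted average of the reports beats the base rate by more than $\varepsilon$. The same holds for every anonymous convex combination of peers on which no single peer has much influence, however its weights use the outcomes. For equally skilled experts, we then give the outcome a fixed positive weight in the reference. All symmetric equilibria now approach one explicit strategy. The limiting reference improves on the outcome's signal-to-noise ratio by a factor of at most $(1-\rho)^{-2}$, where $\rho$ is the squared maximal correlation between the ground truth and a *single* signal. This bound is sharp. Finally, we give an example in which the averaging design ranks truthful Bayesian experts in exactly the wrong order.

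## 1 Introduction

A prediction competition is meant to collect good forecasts and to find good forecasters. Noisy outcomes interfere with both goals. Srinivasan et al. (2025) show, under symmetry conditions, that scoring against the ground truth makes truthful reporting an equilibrium, and that a more precise reference helps the best expert win. Since the ground truth is unavailable, their WOMAC mechanism estimates it from the other experts' reports. The implementation they recommend averages the peers who did best against the outcomes.

How much of this theory can be extended to a reference built from the competitors themselves? The obvious danger is that experts will forecast one another. Srinivasan et al. argue informally that choosing peers by their accuracy guards against this. We show that in large competitions it does not, and that a better rule for choosing peers cannot help.

This paper makes three contributions. The first two concern symmetric equilibria, possibly mixed, under Assumptions 1–3 below, with many averaged peers and sufficiently many tasks.

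First, we prove a lower bound for all anonymous convex references on which each peer has small influence. In equilibrium, the reports on $m$ tasks lie close to a list of $e^{\varepsilon m}$ vectors that is fixed before anyone sees a signal. They are therefore essentially no more accurate than the base rate (Theorem 1). For equally skilled experts, this needs only a number of tasks logarithmic in the number of experts. The jackknifed form of WOMAC is covered when the number of tasks is large relative to the number of experts.

Second, for equally skilled experts, we solve the whole family of mechanisms between WOMAC and the standard competition (Theorem 2). This gives a sharp limit on how much noise a strategic crowd can remove (Corollary 1).

Third, we show that even with truthful experts and arbitrarily many tasks, the averaging design can reverse the true ranking (Theorem 3).

We review related work, set up the model and mechanism, state the results, and discuss what they mean for practice. The appendix contains all proofs.

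## 2 Background and Related Work

**Standard Mechanism.** Scoring against outcomes and rewarding only the winner distorts reports (Lichtendahl and Winkler 2007). Ottaviani and Sørensen (2006, 2007) find honest forecasting in symmetric location models without prior information, and exaggeration under an informative prior. Monroe et al. (2025) show that a leading forecaster may hedge, and give conditions for approximate truthfulness with two forecasters. Frongillo et al. (2026) obtain extreme reports when forecasters greatly outnumber events. Witkowski et al. (2023) and Frongillo et al. (2021) repair incentives by randomizing. In all of this work, the reference does not depend on the reports.

**Scoring Against Peers.** The closest results concern agents who maximize an *expected score*, so that a best response is a conditional expectation. In such coordination games, equilibrium actions are discounted sums of iterated expectations (Morris and Shin 2002; Golub and Morris 2020, Fact 1). With no weight on the state, they are constant under a connectedness condition (Shin and Williamson 1996; see also Samet 1998). Likewise, output agreement elicits common knowledge (Waggoner and Chen 2014), and uninformative equilibria can make peer prediction worse than spot checking (Gao, Wright, and Leyton-Brown 2016). We take from this literature both the Markov chain of beliefs and the formula for the limit in Theorem 2.

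Those arguments do not apply to a competition. An expert who maximizes her chance of winning may tailor her report to an event of probability far below $1/n$. Her report also changes who is in her rivals' references. Indeed, the conclusion that equilibria are constant is false here (Example 2). Our main technical contribution is a replacement for the linear best-response equation that holds in every symmetric winner-take-all equilibrium and can be iterated.

**WOMAC.** Srinivasan et al. (2025) analyze references that are generated independently of the reports. Their experiments rescore forecasts that were made under other rules. Our results contradict neither. The effect behind Theorem 3 is the underconfidence of averaged calibrated forecasts (Ranjan and Gneiting 2010). The proxy scoring rules of Witkowski et al. (2017) counter this bias with an extremized mean.

## 3 Model

There are $n\ge2$ experts and $m$ binary tasks. Task $i$ has ground truth $\theta_i\in(0,1)$ and outcome $Y_i\sim\mathrm{Bernoulli}(\theta_i)$.

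Each expert $j$ has a privately known skill $s_j$. Skills are drawn i.i.d. from a finite set, independently of the ground truth. Let $p_0>0$ be the smallest probability of a skill, so $p_0=1$ means that experts are *equally skilled*. Expert $j$ sees a real signal $Z_{ij}$ on each task. Her *type* is $\tau_j=(s_j,Z_{1j},\dots,Z_{mj})$, and her truthful prediction is $X_{ij}=\mathbb E[\theta_i\mid s_j,Z_{ij}]$.

**Notation.** On $\mathbb R^m$ we use the normalized inner product $\langle u,v\rangle=\frac1m\sum_i u_iv_i$ and its norm. Thus $\|w-Y\|^2$ is the mean squared error, and $[0,1]^m$ has diameter 1. Functions of one variable act on vectors coordinatewise. We write $\bar\theta=\mathbb E\theta_i$ for the base rate, and also for the constant vector with that value.

### 3.1 Assumptions

**Assumption 1 (Proper Prior).** The $\theta_i$ are i.i.d. from a common prior probability distribution $\pi$.

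**Assumption 2 (Conditional Independence).** Given the ground truths and skills, all signals and outcomes are independent. The law of $Z_{ij}$ depends only on $(\theta_i,s_j)$.

**Assumption 3 (Full Support and Moments).** For each skill $s$, the pair $(\theta_i,Z_{ij})$ has a density $q_s>0$ relative to the product $\pi\otimes\mu_s$ of its marginals. For some $\kappa>0$ and $M<\infty$,
$$\iint\big(q_s^{1+\kappa}+q_s^{-\kappa}\big)\,d\pi\,d\mu_s\le M .$$

**Example 1 (Coin Model).** Let $\pi=\mathrm{Beta}(a,a)$. An expert of skill $s\geq 1$ sees the number of heads in $s$ tosses of a $\theta_i$-coin. With $\rho_s=s/(2a+s)$,
$$X-\tfrac12=\rho_s\big(\tfrac Zs-\tfrac12\big),\qquad \mathbb E\big[X-\tfrac12\mid\theta\big]=\rho_s\big(\theta-\tfrac12\big),\qquad \operatorname{Var}X=\rho_s\operatorname{Var}\theta .$$

## 4 Mechanism

### 4.1 Reports and Strategy

Expert $j$ reports $w_j\in\mathcal R^m$, where $\mathcal R\subseteq[0,1]$ is closed. It may be the whole interval or a fine grid. A strategy $\sigma$ maps types measurably to distributions over reports. A report on one task may depend on the signals from all tasks.

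### 4.2 Competition Mechanism

**Definition 1 (Crowd Rule).** A *crowd rule* is a measurable map $c$ from $n-1$ reports and the outcome vector to $[0,1]^m$ that is symmetric in the reports. It is *$\alpha$-stable* if replacing one report moves its value by at most $\alpha$ in norm. It is *convex* if its value always lies in the convex hull of the reports.

The *top-$K$ rule* averages the $K$ reports closest to $Y$. These are the weights in Equation (2) of Srinivasan et al. The *jackknifed top-$K$ rule* follows their Algorithm 1: to compute coordinate $i$, it ranks the reports using only the other tasks. In both rules we average over all orders for breaking ties.

For a fixed tie-breaking order, replacing one report changes at most one of the $K$ selected reports. Both rules are therefore $1/K$-stable. The first is convex, while the second need not be.

**Definition 2 (Competition $\mathcal M^{c,\lambda}$).** For $\lambda\in[0,1]$, expert $j$ has reference and score
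$$t_j=(1-\lambda)\,c(W_{-j},Y)+\lambda Y,\qquad S_j=\|w_j-t_j\|^2,$$
where $W_{-j}$ collects her peers' reports. The lowest score wins.

A top-$K$ rule with $\lambda=0$ is the averaging form of WOMAC. The case $\lambda=1$ is the standard competition.

### 4.3 Utility

Expert $j$'s utility $U_j$ is her share of a unit prize, which tied winners split equally.

## 5 Theoretical Results

### 5.1 Relevant Concepts

**Definition 3 (Symmetric Equilibrium).** A strategy $\sigma$ is a *symmetric equilibrium* if, when all peers use $\sigma$, almost every type uses only reports that maximize her expected utility.

For a top-$K$ rule with $K\ge2$ and $\lambda=0$, every constant strategy is an equilibrium, since a deviator's score is at least $K^2$ times any rival's. For every $c$ and $\lambda$, a symmetric equilibrium exists when $\mathcal R$ and the signal space are finite (Nash 1951).

**Definition 4 (Large Competitions).** A statement holds *in all large competitions* if there are a number $N$ and a function $m_0$, depending only on the information structure, $\varepsilon$ and $\lambda$, with the following property. The statement holds whenever each point of $[0,1]$ is within $1/N$ of $\mathcal R$ and either

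- **(A)** $c$ is convex and $1/N$-stable, and $m\ge N\log(n/p_0^{\,n})$; or
- **(B)** $c$ is the jackknifed top-$K$ rule, $K\ge N$, and $m\ge m_0(n)$.

For equally skilled experts, (A) asks only for $m\ge N\log n$. It thus allows far more experts than tasks.

### 5.2 Incentives under a Peer Average

**Theorem 1.** *Suppose Assumptions 1–3 hold, $\lambda=0$, and $\varepsilon>0$. In all large competitions, each symmetric equilibrium has a deterministic list of at most $e^{\varepsilon m}$ vectors such that, with probability at least $1-\varepsilon$:*

1. *every expert's report is within $\varepsilon$ of a vector on the list;*
2. *every $w$ in the convex hull of the $n$ reports satisfies $\|w-Y\|^2\ge\|\bar\theta-Y\|^2-\varepsilon$.*

A truthful expert improves on the base rate by $\operatorname{Var}X$ in expectation. The theorem says that essentially all of this gain is lost. The loss applies to the winner, and to the best weighted average chosen after seeing the outcomes.

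**Intuition for Theorem 1.** Suppose an expert is almost sure that her report lies beyond the reference in some direction. Stepping back then improves her score, and it improves her chance of winning because near ties are not too rare. So in every direction, she must think it plausible that some peer's report is about as far out as hers. That peer reasons in the same way. After enough rounds, a proper prior makes this chain of beliefs forget its starting point. Her report is then confined to a region determined by the prior distribution of reports, and in high dimension this region is small. The argument never asks *which* peers were selected.

The theorem cannot be strengthened to say that reports ignore signals exactly.

**Example 2.** Let $\theta_i$ be uniform on $\{1/3,2/3\}$, and let each signal be one toss of a $\theta_i$-coin. Take $\mathcal R=[0,1]$, $\lambda=0$, and the top-$K$ rule with $K\ge2$. If $n$ is large enough given $K$, then for every $m$ there is a symmetric equilibrium whose reports on task 1 are positively correlated with $Y_1$.

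### 5.3 Efficiency

A natural repair is to give the outcome some weight $\lambda>0$. One might hope that a small weight restores incentives while the crowd still removes most of the noise.

For equally skilled experts, let $Z,Z'$ be two experts' signals on one task. Define
$$x(z)=\mathbb E[\theta\mid Z=z],\qquad (Pf)(z)=\mathbb E[f(Z')\mid Z=z],\qquad h_\lambda=\lambda\sum_{r\ge0}(1-\lambda)^rP^rx .$$

**Theorem 2.** *Suppose Assumptions 1–3 hold, experts are equally skilled, $\lambda\in(0,1]$, and $\varepsilon>0$. In all large competitions, every symmetric equilibrium satisfies*
$$\Pr\big(\|w_j-h_\lambda(Z_j)\|\le\varepsilon\text{ for all }j\big)\ge1-\varepsilon,$$
*where $Z_j$ is expert $j$'s signal vector.*

**Intuition for Theorem 2.** Each round of the belief chain now passes a fraction $\lambda$ of the remaining weight to an outcome. The limit does not depend on the crowd rule. In the coin model,
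$$h_\lambda-\tfrac12=\frac{\lambda}{1-(1-\lambda)\rho_s}\,\big(x-\tfrac12\big),$$
which is truthful only at $\lambda=1$. Lowering $\lambda$ shrinks the noise in the reference, but it also shrinks the signal in the reports.

To measure the net effect, suppose $\operatorname{Var}\theta>0$. Let $\rho=\sup_f \operatorname{Var}\mathbb E[f(\theta)\mid Z]/\operatorname{Var}f(\theta)$ be the squared maximal correlation, and let $g_\lambda(\theta)=\lambda\theta+(1-\lambda)\mathbb E[h_\lambda(Z)\mid\theta]$.

**Corollary 1 (Limit on Denoising).** *In the setting of Theorem 2, use either top-$K$ rule. In all large competitions and every symmetric equilibrium, with probability at least $1-\varepsilon$, all references are within $\varepsilon$ of $g_\lambda(\theta)+\lambda(Y-\theta)$. The signal-to-noise ratio of this limiting reference, divided by that of $Y=\theta+(Y-\theta)$, is*
$$\frac{\operatorname{Var}g_\lambda(\theta)}{\lambda^2\operatorname{Var}\theta}\le\frac1{(1-(1-\lambda)\rho)^2}\le\frac1{(1-\rho)^2}.$$
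*For every $\rho\in(0,1)$, a coin model with one toss attains the first bound for all $\lambda$, and so approaches the second as $\lambda\to0$.*

With truthful peers, the same ratio in the coin model would be $(1+(1-\lambda)\rho_s/\lambda)^2$, which is unbounded as $\lambda\to0$. With strategic peers, the gain is capped by what one expert knows. For a uniform prior and one toss, the cap is $9/4$.

Finally, truthful reporting is not enough to make the pure peer average ($\lambda=0$) identify the best expert.

**Theorem 3.** *In the coin model, fix skills $s_1>\dots>s_n$ and $2\le K\le n-1$, with $\rho_{s_1}\le\frac{K-1}{2K}$. Let all experts report truthfully, let $\lambda=0$, and use either top-$K$ rule. As $m\to\infty$, with probability tending to 1, the standard competition ranks the experts correctly, while $\mathcal M^{c,0}$ ranks them in exactly the reverse order.*

**Intuition for Theorem 3.** When each expert explains less than half of the variance, the average of many forecasts stays close to the base rate. The experts nearest to that average are those who know least.

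## 6 From Theory to Practice

Rescoring historical forecasts does not show how a peer-averaged reference will perform once competitors respond to it. In our model, tuning the cutoff among large values of $K$, or changing the accuracy weights, does not prevent unraveling. Mixing in the outcome does prevent it, at the price given by Theorem 2.

A design that escapes Theorem 1 must leave its hypotheses. Extremized averages and unconstrained regression are not convex rules, and our results do not cover WOMAC with those meta-learners. We also leave open asymmetric equilibria, small $K$, and the jackknifed rule with more experts than tasks. The thresholds in Definition 4 are not explicit, so we make no numerical claim about a particular tournament.

## Appendix A: Assumptions

1. **Proper Prior.** This is what makes the belief chain forget its start (Lemma 5). Under the flat prior that Srinivasan et al. use as their leading example, the chain is a random walk and has no stationary probability distribution.
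2. **Conditional Independence.** Together with symmetry, this makes two competitors conditionally i.i.d., which forces near ties (Lemma 1).
3. **Full Support and Moments.** The exponent $\kappa$ may be arbitrarily small. The assumption holds when $q_s$ is bounded above and away from zero. It holds in the coin model for $\kappa<a/s$. It also holds for a normal prior on log odds with normal signals, since $\log q_s$ is then a quadratic polynomial in Gaussian variables.

## Appendix B: Proofs

### B.1 Preliminaries

We use four standard inequalities.

- **Bounded differences** (McDiarmid 1989), which includes Hoeffding's inequality. If a function of independent variables changes by at most $b_i$ when variable $i$ changes, then each one-sided deviation of size $t$ from its mean has probability at most $\exp(-2t^2/\sum_i b_i^2)$.
- **Berry–Esseen.** A sum of independent variables in $[-1,1]$ with total variance $V$ lies in a given interval of length 2 with probability $O(V^{-1/2})$.
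- **Sudakov minoration** (Ledoux and Talagrand 1991, Theorem 3.18). If $J$ points of $\mathbb R^m$ have pairwise Euclidean distances at least $d$, and $g$ is standard Gaussian, then $\mathbb E\max_x g\cdot x\ge c_S\,d\sqrt{\log J}$. Here $c_S>0$ is absolute and the dot product is not normalized.
- **Hölder.** For probability measures $\Pi_1\ll\Pi_2$, a function $0\le f\le1$, and $k>0$,
$$\Big(\int f\,d\Pi_1\Big)^{1+k}\le\Big(\int f\,d\Pi_2\Big)^{k}\int\Big(\frac{d\Pi_1}{d\Pi_2}\Big)^{1+k}d\Pi_2. \tag{1}$$

Fix a symmetric equilibrium $\sigma$. Call $\xi_j=(\tau_j,w_j)$ expert $j$'s *play*, and let $\nu$ be its law. Given the vector $\theta$, the plays are i.i.d. and independent of $Y$.

The proofs of Theorems 1 and 2 will choose a constant $\gamma\in(0,1)$ and set $\alpha=\gamma^2/20$. Throughout, $c$ is $\alpha$-stable and each point of $[0,1]$ is within $\alpha$ of $\mathcal R$. Put $L=\log(n/p_0^{\,n})$. We consider sequences of competitions and equilibria with $m\to\infty$, in one of two regimes.

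- **Regime A.** The rule is convex and $L=o(m)$. A quantity is *negligible* if it is eventually at most $e^{-bm}$ for some $b>0$.
- **Regime B.** The rule is jackknifed top-$K$, with $n$ and $K$ fixed. A quantity is *negligible* if it tends to 0.

In both regimes, negligibility is preserved by adding two terms, taking square roots, and multiplying by $n$ or by a constant. A set is negligible if its probability is.

It suffices to prove each conclusion with probability tending to 1 along every such sequence. Indeed, if no $N\geq1/\alpha$ or no $m_0(n)$ worked in Definition 4, the counterexamples would contain such a sequence.

### B.2 A Substitute for the Best-Response Equation

**Lemma 1.** *Let $G$ be a measurable set of plays, and let $v(\xi)$ be a measurable choice of unit vectors. Then*
$$\big(\mathbb E[U_1\mathbf 1\{\xi_1\in G\}]\big)^2\le2\lceil1/\alpha\rceil\,\Pr\big(\xi_1\in G,\ \langle v(\xi_1),t_1-w_1\rangle\ge-\gamma\big).$$

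*Proof.* Let $f$ be the probability on the right. Within the cube, moving a report or a reference by $d$ changes the score by at most $2d$.

**Step 1: Narrow losses must be rare.** Let expert 1 deviate as follows. When $\xi_1\in G$, she replaces $w_1$ by $w_1-\gamma v$, clips it to the cube, and rounds it to $\mathcal R^m$. Her own reference does not change. If $\langle v,t_1-w_1\rangle<-\gamma$, then
$$\|w_1-\gamma v-t_1\|^2<S_1-\gamma^2 .$$
Clipping does not increase this score, and rounding adds at most $2\alpha$. By stability, each rival's score changes by at most $2\alpha$.

Let $A=\{\xi_1\in G,\ S_1\le\min_{l\ne1}S_l+16\alpha\}$, defined before the deviation. Since $\gamma^2=20\alpha$, the deviator wins outright on $A$, apart from an event of probability at most $f$. Her original payoff from plays in $G$ is $\mathbb E[U_1\mathbf 1_A]$. Equilibrium therefore requires $\Pr(A)-f\le\mathbb E[U_1\mathbf 1_A]$, that is,
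$$\mathbb E[(1-U_1)\mathbf 1_A]\le f. \tag{2}$$

**Step 2: Decouple experts 1 and 2.** Fix any $w^\circ\in\mathcal R^m$, and let $t^\circ$ be the reference computed from $w^\circ,w_3,\dots,w_n$ and $Y$. Each expert's list of peer reports differs from this one by at most two replacements, up to order. Hence $S_j^\circ=\|w_j-t^\circ\|^2$ is within $4\alpha$ of $S_j$.

Partition $[0,1]$ into $J=\lceil1/\alpha\rceil$ intervals of length at most $\alpha$. For $j\in\{1,2\}$ and each interval $I$, define
$$E_{j,I}=\{\xi_j\in G,\ S_j^\circ\in I,\ S_j^\circ\le S_l^\circ+8\alpha\text{ for all }l\ge3\}.$$
If $\xi_1\in G$ and $U_1>0$, then some $E_{1,I}$ occurs. Given $(\theta,Y,\xi_3,\dots,\xi_n)$, the events $E_{1,I}$ and $E_{2,I}$ are independent and equally likely. By Jensen and Cauchy–Schwarz, the event $E=\bigcup_I(E_{1,I}\cap E_{2,I})$ satisfies
$$\Pr(E)\ge\sum_I\Pr(E_{1,I})^2\ge\frac1J\big(\mathbb E[U_1\mathbf 1\{\xi_1\in G\}]\big)^2 .$$

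**Step 3: A near tie has a loser.** On $E$ we have $S_1\le S_2+9\alpha$, and $S_1\le S_l+16\alpha$ for $l\ge3$. Thus $E\subseteq A$. The event $E$ is symmetric in experts 1 and 2, and $U_1+U_2\le1$. It follows that $\mathbb E[(1-U_1)\mathbf 1_E]\ge\Pr(E)/2$. By (2), $\Pr(E)\le2f$, and Step 2 gives the claim. ∎

Lemma 1 constrains only plays that have a chance of winning. The next lemma shows that this excludes very few plays.

**Lemma 2.** *If $\mathbb E[U_1\mathbf 1\{\xi_1\in G\}]$ is negligible, then so is $\nu(G)$.*

*Proof.* By Jensen's inequality, all $n$ plays lie in $G$ with probability at least $\nu(G)^n$. In that case the whole prize goes to plays in $G$. So $\nu(G)^n\le n\,\mathbb E[U_1\mathbf 1\{\xi_1\in G\}]$, which settles Regime B.

For Regime A we use the blowing-up method of Ahlswede, Gács, and Körner (1976). Fix a skill $s$, and let $u(z)$ be the equilibrium payoff of type $(s,z)$, where $z\sim\mu_s^{\otimes m}$.

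**Step 1: Some types do well.** With probability at least $p_0^{\,n}$, all peers also have skill $s$, and then each expert expects $1/n$. Hence $\mathbb Eu\ge e^{-L}$. Since $u\le1$, we get $\Pr(u\ge e^{-L}/2)\ge e^{-L}/2$.

**Step 2: Almost every type is near one that does well.** Let $\omega(z_i)=\int(q_s^{1+\kappa}+q_s^{-\kappa})(\theta,z_i)\,\pi(d\theta)$, which has mean at most $M$. Fix $\eta>0$. Choose $r\in(0,1/2)$ with $H(r)+r\log M\le\eta/2$, where $H$ is binary entropy in nats.

Call $z$ *tame* if $\prod_{i\in D}\omega(z_i)\le e^{\eta m}$ for every set $D$ of at most $rm$ tasks. There are at most $e^{H(r)m}$ such sets. By Markov's inequality, $z$ fails to be tame with probability at most $e^{-\eta m/2}$.

Since $L=o(m)$, there is a compact set $F$ of probability $e^{-o(m)}$ whose points are tame and have $u\ge e^{-L}/2$. Apply bounded differences to the Hamming distance from $F$. The lower tail shows that its mean is $o(m)$. The upper tail then shows that it exceeds $rm$ with negligible probability.

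**Step 3: Imitate the nearby type.** Let $z$ be tame, and let $z'\in F$ differ from it on a set $D$ of at most $rm$ tasks. Let $f(\theta)$ be the expected share, given $\theta$, from reporting as type $(s,z')$ does.

Let $\Pi$ and $\Pi'$ be the posteriors of $\theta$ given $z$ and $z'$. Let $\Pi^\circ$ be the product measure that agrees with them off $D$ and equals the prior on $D$. Then
$$\int\Big(\frac{d\Pi'}{d\Pi^\circ}\Big)^{1+\kappa}d\Pi^\circ=\prod_{i\in D}\int q_s(\cdot,z_i')^{1+\kappa}d\pi,\qquad \int\Big(\frac{d\Pi^\circ}{d\Pi}\Big)^{1+\kappa}d\Pi=\prod_{i\in D}\int q_s(\cdot,z_i)^{-\kappa}d\pi .$$
Both products are at most $e^{\eta m}$. Also $\int f\,d\Pi'=u(z')\ge e^{-o(m)}$. Optimality and two applications of (1) give, for almost every such $z$,
$$u(z)\ge\int f\,d\Pi\ge\exp\Big(-\frac{1+2\kappa}{\kappa^2}\,\eta m-o(m)\Big).$$

As $\eta$ was arbitrary and there are finitely many skills, the types with payoff below $e^{-bm/2}$ are negligible for every $b>0$. If $\mathbb E[U_1\mathbf 1\{\xi_1\in G\}]\le e^{-bm}$, then $\nu(G)\le\Pr(u<e^{-bm/2})+e^{-bm/2}$, which is negligible. ∎

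**Lemma 3.** *In Regime B, the distance between the values of the jackknifed and ordinary top-$K$ rules tends to 0 in probability.*

*Proof.* Fix $\beta\in(0,1)$. Choose $c_0>0$ with $\pi(\theta(1-\theta)<c_0)\le\beta^2/8$. With probability tending to 1, at most $\beta^2m/4$ tasks have $\theta_i(1-\theta_i)<c_0$. Condition on such a $\theta$ and on all reports.

Call peers $l,l'$ *far* if $d=w_l-w_{l'}$ has $\|d\|>\beta$. In that case $d_i^2\ge\beta^2/2$ on at least $\beta^2m/2$ tasks. The difference in their total errors,
$$\Delta=\sum_i\big[(w_{il}-Y_i)^2-(w_{il'}-Y_i)^2\big],$$
is a sum of independent terms in $[-1,1]$. Its variance is $4\sum_id_i^2\theta_i(1-\theta_i)\ge\beta^4c_0m/2$. By Berry–Esseen, with probability tending to 1, every far pair has $|\Delta|>1$. Deleting one task then changes the order of no far pair.

Fix a tie-breaking order and a task $i$. Match the peers who enter the top $K$ when task $i$ is deleted with those who leave it. Each matched pair changed order, so it is not far. The two rules therefore differ in coordinate $i$ by at most the sum of $|w_{il}-w_{il'}|$ over all pairs that are not far. Their distance is at most $n^2\beta$, and this bound survives averaging over orders. Since $\beta$ was arbitrary, the lemma follows. ∎

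Now define the *belief chain*. Draw $\xi^0\sim\nu$. Given $\xi^{r-1}$, draw $\theta^r$ from the posterior of its type. Given $\theta^r$, draw outcomes $Y^r$ and a fresh expert's play $\xi^r=(\tau^r,w^r)$. One step of this chain has the conditional law of $(Y,\xi_2)$ given $\xi_1$. Put
$$\phi^T=\sum_{r=1}^T\lambda(1-\lambda)^{r-1}Y^r+(1-\lambda)^Tw^T,\qquad\phi^0=w^0 .$$
Fix a countable dense set $\mathcal V$ of unit vectors.

**Lemma 4.** *Fix $T\ge1$ and $\delta>0$. For all plays $\xi$ outside a negligible set, and all $v\in\mathcal V$,*
$$\Pr\big(\langle v,w^0\rangle\le\langle v,\phi^T\rangle+2T\gamma\ \big|\ \xi^0=\xi\big)\ge e^{-\delta m}.$$

*Proof.* Let $\delta'=\delta/(2T)$. We show by induction on $r\le T$ that the event with $r$ in place of $T$ has conditional probability at least $e^{-2r\delta'm}$, outside a negligible set $B_r$. For $r=0$, take $B_0=\emptyset$.

Given $B_{r-1}$, let $\mathcal E$ be the event that no peer of expert 1 has a play in $B_{r-1}$, and that $c(W_{-1},Y)$ is within $\gamma$ of the convex hull of their reports. Its complement is negligible, by a union bound together with convexity or Lemma 3. Let $B_r$ consist of the plays $\xi$ for which some $v\in\mathcal V$ has
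$$\Pr\big(\mathcal E,\ \langle v,t_1-w_1\rangle\ge-\gamma\ \big|\ \xi_1=\xi\big)<e^{-\delta'm}. \tag{3}$$
Apply Lemma 1 with $G=B_r$, taking $v(\xi)$ to be the first such vector. The probability in that lemma is at most $e^{-\delta'm}+\Pr(\mathcal E^c)$, which is negligible. By Lemma 2, $B_r$ is negligible.

Now take $\xi\notin B_r$ and $v\in\mathcal V$. A linear function on a convex hull is maximized at one of the generating points. So on the event in (3), some peer $l$ has
$$\xi_l\notin B_{r-1}\quad\text{and}\quad\langle v,w_1\rangle\le\langle v,\lambda Y+(1-\lambda)w_l\rangle+2\gamma .$$
By symmetry among peers, this holds for $l=2$ with conditional probability at least $e^{-\delta'm}/n$, which exceeds $e^{-2\delta'm}$ for large $m$. The same bound therefore holds for the first step $(Y^1,\xi^1)$ of the chain. Applying the induction hypothesis from $\xi^1$, with the same $v$, completes the step. ∎

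### B.3 The Belief Chain Forgets

**Lemma 5.** *For every $\eta>0$ there are $T\geq1$ and $\delta>0$, depending only on $\eta$ and the information structure, with the following property. For all $\xi$ outside a set of probability at most $e^{-\delta m}$, and every measurable set $A$ of plays,*
$$\Pr(\xi^T\in A\mid\xi^0=\xi)\ge e^{-\delta m}\quad\Longrightarrow\quad\nu(A)\ge e^{-\eta m}.$$

*Proof.* Given the skills $\mathbf s=(s^0,\dots,s^T)$ along the chain, the signals on different tasks evolve independently. On one task, let $R_{\mathbf s}$ be the density of $(z^0,z^T)$ relative to the product of its marginals. Then $R_{\mathbf s}(z,z')=\mathbb E[q_{s^0}(\theta^1,z)\mid z^T=z']$, so $\int R_{\mathbf s}^{1+\kappa}\le M$ by Jensen's inequality.

**Step 1: One task.** Fix $\beta>0$. Call a signal $z$ *good* for skill $s$ if $\pi(q_s(\cdot,z)\ge c_0)\ge2/3$. By positivity, we can choose $c_0\in(0,1)$ so that, for each skill, signals are good with probability at least $1-\beta$. The posteriors of two good signals overlap in mass at least $c_0/3$.

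Run two copies of the one-task chain, with the same skills and independent starting signals. Couple their posterior draws maximally, and keep the copies together once they meet. Let $d_r$ be the probability that they have not met by step $r$. Each copy has marginal $\mu_{s^r}$ at that step, so
$$d_{r+1}\le d_r-\tfrac{c_0}3(d_r-2\beta),\qquad\text{and hence}\qquad d_T\le2\beta+(1-c_0/3)^T.$$
The second copy is independent of the first copy's start, so $\int|R_{\mathbf s}-1|\le2d_T$. Thus $R_{\mathbf s}\to1$ in $L^1$ as $T\to\infty$, uniformly in $\mathbf s$. Interpolating with the $L^{1+\kappa}$ bound gives convergence in $L^{1+k}$ for $k=\kappa/2$.

**Step 2: All tasks.** Let $\delta=\eta k/(3+k)$, and choose $T$ with $\int R_{\mathbf s}^{1+k}\le e^\delta$ for every $\mathbf s$. The density $R$ of $(\xi^0,\xi^T)$ relative to $\nu\otimes\nu$ is the average of $\prod_iR_{\mathbf s}(z_i^0,z_i^T)$ over the intermediate skills. By Jensen's inequality, $\iint R^{1+k}\,d\nu\,d\nu\le e^{\delta m}$.

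By Markov's inequality, $\int R(\xi,\cdot)^{1+k}d\nu\le e^{2\delta m}$ outside a set of probability at most $e^{-\delta m}$. For such $\xi$, inequality (1) and the hypothesis on $A$ give $e^{-(1+k)\delta m}\le\nu(A)^ke^{2\delta m}$. This is the claim. ∎

### B.4 Proofs of the Main Results

**Proof of Theorem 1.** Assume $\varepsilon<1$. Let $\eta=c_S^2\varepsilon^3/8$, take $T$ and $\delta$ from Lemma 5, and set $\gamma=\varepsilon/(4T)$. Let $\mathcal C\subseteq[0,1]^m$ be the closed convex hull of the conditional mean reports
$$\big\{\mathbb E_\nu[w\mid A]:\ \nu(A)\ge e^{-\eta m}\big\}.$$
This is a version of the zonoid region of Koshevoy and Mosler (1997). It depends on the equilibrium but not on any realized signal.

**Step 1: Reports are near $\mathcal C$.** Let $\xi=(\tau,w)$ avoid the exceptional sets of Lemmas 4 and 5, and let $v\in\mathcal V$. Since $\lambda=0$, we have $\phi^T=w^T$. The two lemmas show that
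$$A=\{(\tau',w'):\langle v,w'\rangle\ge\langle v,w\rangle-\varepsilon/2\}$$
has $\nu(A)\ge e^{-\eta m}$. Therefore $\max_{x\in\mathcal C}\langle v,x\rangle\ge\langle v,w\rangle-\varepsilon/2$. By continuity this holds for every unit vector $v$. By separation, $w$ is within $\varepsilon/2$ of $\mathcal C$. A union bound gives this for all $n$ reports with probability tending to 1.

**Step 2: $\mathcal C$ is small.** For $g\in\mathbb R^m$, $b>0$ and $\nu(A)\ge e^{-\eta m}$, Jensen's inequality gives
$$b\,g\cdot\mathbb E_\nu[w\mid A]\le\log\mathbb E_\nu[e^{b\,g\cdot w}\mid A]\le\eta m+\log\mathbb E_\nu e^{b\,g\cdot w}.$$
Take the supremum over $A$ and average over a standard Gaussian $g$. Using Jensen again and $\sum_iw_i^2\le m$, with $b=\sqrt{2\eta}$,
$$\mathbb E\max_{x\in\mathcal C}g\cdot x\le\frac{\eta m+b^2m/2}{b}=m\sqrt{2\eta}.$$
Let the list be a maximal $\varepsilon/2$-separated subset of $\mathcal C$, of size $J$. Its Euclidean separation is at least $\varepsilon\sqrt m/2$, so Sudakov minoration gives $\log J\le8\eta m/(c_S\varepsilon)^2=\varepsilon m$. Every point of $\mathcal C$ is within $\varepsilon/2$ of the list. With Step 1, this proves part 1.

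**Step 3: A short list cannot predict.** The $Y_i$ are i.i.d. with mean $\bar\theta$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-\varepsilon m}$, every $x$ on the list has $\langle x-\bar\theta,Y-\bar\theta\rangle\le\sqrt\varepsilon$. By part 1, every report then has
$$\langle w-\bar\theta,Y-\bar\theta\rangle\le\sqrt\varepsilon+\varepsilon .$$
This inequality is linear in $w$, so it extends to the convex hull. Expanding the square gives $\|w-Y\|^2\ge\|\bar\theta-Y\|^2-2(\sqrt\varepsilon+\varepsilon)$. Running the argument with $\varepsilon^2/16$ in place of $\varepsilon$ proves both parts together. ∎

**Proof of Theorem 2.** Assume $\varepsilon<1$. Choose $T\geq1$ with $(1-\lambda)^T\le\varepsilon/4$, and set $\gamma=\varepsilon/(4T)$ and $\delta=\varepsilon^2/16$. Condition on a play $\xi^0$ outside the exceptional set of Lemma 4, with signals $z$ and report $w$.

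Let $\psi=\sum_{r=1}^T\lambda(1-\lambda)^{r-1}Y^r$. There is only one skill, and reports do not affect the chain's transitions. So the coordinates of $\psi$ are independent, and they lie in $[0,1]$.

We have $\mathbb E[Y_i^r\mid\xi^0]=(P^{r-1}x)(z_i)$. Writing $\bar\psi=\mathbb E[\psi\mid\xi^0]$, both $h_\lambda(z)-\bar\psi$ and $\phi^T-\psi$ have coordinates in $[0,\varepsilon/4]$. Their difference therefore has norm at most $\varepsilon/4$.

For $v\in\mathcal V$, Hoeffding's inequality gives
$$\Pr\big(\langle v,\psi-\bar\psi\rangle>\varepsilon/4\mid\xi^0\big)\le e^{-\varepsilon^2m/8}<e^{-\delta m}.$$
So the event of Lemma 4 contains a realization with $\langle v,\psi-\bar\psi\rangle\le\varepsilon/4$. Evaluating there,
$$\langle v,w-h_\lambda(z)\rangle\le2T\gamma+\varepsilon/4+\varepsilon/4=\varepsilon .$$
Taking the supremum over $v$ and a union bound over experts finishes the proof. ∎

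**Proof of Corollary 1.** Let $e_l=h_\lambda(Z_l)-\mathbb E[h_\lambda(Z_l)\mid\theta]$. For $l\ne l'$, the inner product $\langle e_l,e_{l'}\rangle$ averages $m$ independent centered terms in $[-1,1]$. So all these inner products are at most $\varepsilon^2$, except with probability $n^2e^{-\varepsilon^4m/2}\to0$.

On that event, every convex combination of the $e_l$ with weights at most $1/K$ has squared norm at most $1/K+\varepsilon^2$. By Theorem 2, each top-$K$ average is then within $\varepsilon+\sqrt{1/K+\varepsilon^2}$ of $\mathbb E[h_\lambda(Z)\mid\theta]$. Lemma 3 transfers this to the jackknifed rule, up to a vanishing error. Decreasing $\varepsilon$ and increasing $N$ gives the first claim.

Define $Qf=\mathbb E\big[\mathbb E[f(\theta)\mid Z]\mid\theta\big]$. On mean-zero functions in $L^2(\pi)$, this operator is positive and self-adjoint, with norm $\rho$. Expanding $h_\lambda$ gives
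$$g_\lambda-\bar\theta=\lambda\sum_{r\ge0}(1-\lambda)^rQ^r(\theta-\bar\theta).$$
The triangle inequality yields the bound.

In the coin model, $Q(\theta-\frac12)=\rho_s(\theta-\frac12)$, so the ratio equals $(1-(1-\lambda)\rho_s)^{-2}$. With one toss, every function of $Z$ is affine. The operator $Q$ then has rank one on mean-zero functions, so $\rho=\rho_1=1/(2a+1)$. This takes every value in $(0,1)$. ∎

**Proof of Theorem 3.** Write $r_j=\rho_{s_j}$ and $V=\operatorname{Var}\theta$. Then $\operatorname{Var}X_j=r_jV$, and $\operatorname{Cov}(X_j,X_l)=r_jr_lV$ for $j\neq l$.

Expert $j$'s error against the outcomes converges to $\frac14-r_jV$, so the standard ranking is eventually correct. Deleting a task changes each error by $O(1/m)$, so both rules eventually select the set $A_j$ of her $K$ most skilled peers. With $\bar r_j=\frac1K\sum_{l\in A_j}r_l$, the law of large numbers gives
$$\frac{S_j}{V}\to r_j(1-2\bar r_j)+\bar r_j^{\,2}+\frac1{K^2}\sum_{l\in A_j}r_l(1-r_l).$$

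For $j\ge K+1$, we have $A_j=\{1,\dots,K\}$ and $\bar r_j<1/2$. On this range the limit is strictly increasing in $r_j$.

For $j\le K+1$, we have $A_j=\{1,\dots,K+1\}\setminus\{j\}$. Let $R=\sum_{l\le K+1}r_l$, $C=\sum_{l\le K+1}r_l(1-r_l)$, and $\bar r(x)=(R-x)/K$. The limit is $F(r_j)$, where
$$F(x)=x(1-2\bar r(x))+\bar r(x)^2+\frac{C-x(1-x)}{K^2},\qquad F'(x)=\Big(1+\frac1K\Big)\Big(1-2\bar r(x)-\frac{1-2x}K\Big).$$
On $[r_{K+1},r_1]$ we have $\bar r(x)\le r_1\le\frac{K-1}{2K}$, so $F'>0$.

The two ranges share the index $K+1$. Hence $S_1>S_2>\dots>S_n$ with probability tending to 1. ∎

**Verification of Example 2.** For $y\in\{0,1\}$, let $\mathsf b_y=(y,\frac12,\dots,\frac12)$. An expert with signal $z$ on task 1 plays $\sigma_p$ if she reports $\mathsf b_z$ with probability $p$ and $\mathsf b_{1-z}$ otherwise.

Suppose all peers play $\sigma_p$. Given $\theta$ and $Y$, each reports $\mathsf b_{Y_1}$ independently with probability at least $1/3$. So at least $K+1$ of them do, except with conditional probability $e^{-\Omega(n)}$. On that event, the remaining expert's reference is $\mathsf b_{Y_1}$. If she reports it, she gets at least $1/n$. If she reports anything else, she loses, because a peer reporting $\mathsf b_{Y_1}$ has at most $1/K^2$ of her score.

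For large $n$, the reports $\mathsf b_0$ and $\mathsf b_1$ thus earn at least $1/(4n)$, while all other reports earn $e^{-\Omega(n)}$.

Let $d(p)$ be her gain from reporting $\mathsf b_z$ instead of $\mathsf b_{1-z}$. It is continuous in $p$, and by symmetry it is the same for all types. At $p=1/2$, peers' reports are independent of $\theta$ and $Y$, a correct bet pays more in expectation than an incorrect one, and $\Pr(Y_1=z\mid z)=5/9$. So $d(1/2)>0$.

Either $d(1)\ge0$, in which case we take $p=1$, or $d(p)=0$ for some $p\in(1/2,1)$. In both cases $\sigma_p$ is a symmetric equilibrium with $p>1/2$. ∎
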